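\documentclass[a4paper,reqno]{amsart}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tp}[1]{{}^{t}\!#1}

\begin{document}

\title[Wigner and Wishart ensembles of Vinberg matrices]{Short proofs of the limit theorems for Wigner and Wishart Ensembles of Vinberg matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nakashima and Graczyk determined the limiting eigenvalue distributions of Wigner and Wishart matrices attached to growing daisy graphs, and of covariance matrices of trapezoidal arrays. We give short proofs of these theorems. The entries are real, independent and centered, with a common variance and bounded fourth moments, and the proportions of the graph or of the trapezoid are assumed to converge. In the Wishart case, a telescoping identity gives a scalar equation for the Stieltjes transform. In a logarithmic coordinate, this equation is given by a conformal map of the whole upper half plane. The Lambert--Tsallis function, the density, the support and the atom at $0$ are all read from this map.
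\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to simplify the proofs of the two limit theorems of \citet{NG} on random matrices related to graphical models.

A daisy graph consists of a complete graph and of further vertices, each joined to the complete graph only. The symmetric matrices with this pattern of zeros are called Vinberg matrices. They carry a Wigner ensemble, whose limiting density is given by cube roots. They also carry Wishart ensembles, whose limiting Stieltjes transforms are given by a two-parameter deformation $W_{\kappa,\gamma}$ of the Lambert function. The latter family contains the Marchenko--Pastur laws and the law found for triangular matrices by \citet{DH} and studied further by \citet{Cheliotis}.

The main results are Theorem~\ref{th:Wigner} for Wigner ensembles and Theorem~\ref{th:Wishart} for trapezoidal Wishart ensembles, under the assumptions of Section~\ref{sect:prelim}. They are Theorems 3.1 and 4.8 of \citet{NG}, in the numbering of the arXiv version. We also derive Corollaries 4.9, 4.11 and 4.14 of that paper. The statements are due to Nakashima and Graczyk, and our contribution lies in the proofs.

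The original proof in the Wishart case starts from the variance profile theorem (see \citet{Bordenave}), which includes existence and uniqueness for an integral equation. That equation is solved through a nonlinear differential system. The range of $W_{\kappa,\gamma}$ is then found by tracing level curves and applying the argument principle, separately in several regions of parameters, and the origin is again examined by cases. This analysis is carried out, for more parameters than the matrix problem requires, in \citet{NG2}; see also \citet{NG3}. We consider only the parameters that come from trapezoids.

Our method rests on one function,
\[
L(\zeta)=\log\zeta+\int_0^1\frac{dt}{\zeta-\ell_t},
\]
where $\ell_t$ is an affine function of $t$ determined by the trapezoid. A telescoping identity along the boundary of the array shows that $\zeta=z(1+T(z))$ solves $L(\zeta)=\log z$, where $T$ is the limiting Stieltjes transform. A single inequality, valid for all trapezoids, shows that $L$ is injective on the \emph{whole} upper half plane. The image is therefore determined by the values of $L$ on the real line, and no level curve has to be found. Harnack's inequality then gives the blow-up of the density at $0$ in all cases where it occurs. In the Wigner case we use a cubic with exactly one root in the upper half plane. Cardano's formula is needed at real points only, so that no branches have to be followed.

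Several ingredients have antecedents. For $\kappa\ne\infty$, the function $e^L$ is, up to an affine change of variable, of the form used by \citet{CR} for Muttalib--Borodin ensembles; they also work with the regions cut out by a level curve. Matrices shaped as Young diagrams were studied by \citet{CLM}. For dilations of a fixed diagram, \citet{BCHW} obtained a scalar equation for the generating function of the moments, and showed that the limit depends only on the diagonal profile. Our telescoping identity is a resolvent counterpart of this fact. The shifted row lengths that appear in it are those of the rook factorization theorem of \citet{GJW}. The injectivity argument is the classical one of Noshiro and Warschawski (\citet[Theorem 2.16]{Duren}), and Lemma~\ref{lem:res} is the standard first step of the resolvent method.

All proofs are given in full. We use no result of the papers just mentioned, and no limit theorem for random matrices.

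\section{Preliminaries}\label{sect:prelim}

Let $\C^+$ be the open upper half plane and put $[x]_+=\max(x,0)$. Logarithms and complex powers are principal. The \emph{limiting eigenvalue distribution} of a sequence of random symmetric matrices is the almost sure weak limit of their empirical eigenvalue distributions.

In each ensemble below, the entries not required to vanish are called \emph{free}. They are real, centered, independent (up to symmetry in the Wigner case), and their fourth moments are bounded uniformly in $n$.

\subsection{Wigner matrices on daisy graphs}\label{ssect:Wig}

Let $a_n+b_n=n$ and $a_n/n\to c\in[0,1]$. A symmetric matrix $U_n=(u_{ij})$ of size $n$ is a \emph{Vinberg matrix} if $u_{ij}=0$ whenever $i\ne j$ and $i,j>a_n$. It is a \emph{Wigner matrix} if its other entries are free, with variance $v>0$ off the diagonal.

\subsection{Quadratic Wishart matrices}\label{ssect:Wis}

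A column of type $j\le a_n$ is a vector of $\R^n$ with free entries in positions $1,\dots,j$ and zeros elsewhere. A column of type $j>a_n$ has its free entries in positions $1,\dots,a_n$ and $j$. All free entries have variance $v>0$. Given integers $m_1,m_2\ge0$, let $\xi_n$ consist of $m_1$ columns of each type $j\le a_n$ and $m_1+m_2$ columns of each type $j>a_n$. Then $\xi_n\tp{\xi_n}$ is a Vinberg matrix, called a \emph{quadratic Wishart matrix}.

Its study reduces to the following model. Fix
\begin{equation}\label{eq:param}
C>0,\qquad 0\le\alpha\le C,
\end{equation}
and let $r=r_n$ be integers such that $r/n$ has a positive finite limit. A \emph{trapezoidal array} $\xi_n$ has $r$ rows. Its $i$-th row consists of $\lambda_i$ free entries of variance $v$ followed by zeros, where
\begin{equation}\label{eq:trap}
\lambda_1\ge\dots\ge\lambda_r\ge0,\qquad
\max_{i\le r}\Bigl|\frac{\lambda_i}{r}-\Bigl(C-\alpha\frac ir\Bigr)\Bigr|\longrightarrow0 .
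\end{equation}
Up to the order of the columns, this is the trapezoidal profile of \citet{NG}, with $C=q/p$ in their notation.

\subsection{Stieltjes transforms and resolvents}

Write $S_\mu(z)=\int(t-z)^{-1}\mu(dt)$. We use three standard facts (see \citet[\S2.4]{AGZ} for the first two; the third is dominated convergence).
\begin{enumerate}
\item[(F1)] Let $\mu_n$ be random probability measures such that $S_{\mu_n}(z)\to S(z)$ almost surely for each $z\in\C^+$. If $S$ is deterministic and $iyS(iy)\to-1$ as $y\to+\infty$, then $S=S_\mu$ for a probability measure $\mu$, and $\mu_n\to\mu$ weakly almost surely.
\item[(F2)] If $\im S_\mu$ extends continuously to an open real interval, then $\mu$ has density $\pi^{-1}\im S_\mu$ on that interval.
\item[(F3)] One has $\mu(\{0\})=-\lim zS_\mu(z)$ as $z\to0$ along $i\R_{>0}$. If $\mu$ is carried by $[0,\infty)$, the limit may be taken along $\R_{<0}$.
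\end{enumerate}

\begin{Lemma}\label{lem:res}
Let $Y$ be a real symmetric matrix of size $O(n)$ whose entries on and above the diagonal are independent and centered, with $\E Y_{ij}^4=O(n^{-2})$ uniformly. Fix $z\in\C^+$, and put $G=(Y-z)^{-1}$ and $g_i=\E G_{ii}$. Then, uniformly in $i$,
\begin{equation}\label{eq:res}
g_i\Bigl(z+\sum_j\E(Y_{ij}^2)\,g_j\Bigr)=-1+O(n^{-1/2}).
\end{equation}
Moreover, $n^{-1}\sum_{i\in J_n}(G_{ii}-g_i)\to0$ almost surely for any deterministic sets $J_n$.
\end{Lemma}

\begin{proof}
Recall that $\|G\|\le1/\im z$. Let $\Delta$ be a deterministic diagonal matrix of norm $O(1/n)$. A change in one row and the corresponding column of $Y$ alters $G$ by a matrix of rank at most $2$, and hence alters $\Tr\Delta G$ by $O(1/n)$. We apply the inequality of \citet{McD}: a real function of $m$ independent variables, each of which can change it by at most $b$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(mb^2)}$. Taking the vectors $(Y_{ij})_{j\ge i}$ as variables, we get, for some $\varepsilon>0$,
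\begin{equation}\label{eq:conc}
\mathbb P\bigl(|\Tr\Delta G-\E\Tr\Delta G|>t\bigr)\le4e^{-\varepsilon nt^2}.
\end{equation}
The last assertion follows by the Borel--Cantelli lemma.

Now fix $i$ and take $\Delta_{jj}=\E Y_{ij}^2$. Let $G'$ be the resolvent of $Y$ with row and column $i$ replaced by zeros. Let $y$ be the $i$-th column of $Y$ with $Y_{ii}$ replaced by $0$. Schur's formula reads
\[
-1/G_{ii}=z-Y_{ii}+\tp{y}\,G'y .
\]
The vector $y$ is independent of $G'$. Given $G'$, the last term has mean $\Tr\Delta G'+O(1/n)=\Tr\Delta G+O(1/n)$ and variance $O(n^{-2})\sum_{j,k}|G'_{jk}|^2=O(1/n)$. By \eqref{eq:conc}, it follows that $-1/G_{ii}=z+\E\Tr\Delta G+\epsilon_i$ with $\E|\epsilon_i|=O(n^{-1/2})$. Multiply by the bounded variable $G_{ii}$ and take expectations.
\end{proof}

\section{Wigner Ensembles of Vinberg Matrices}

For $0<c<1$, let $\alpha_c<\beta_c$ be the numbers
\[
\frac{8+4c-13c^2\mp\sqrt{c(8-7c)^3}}{8(1-c)} .
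\]
They are the roots of $4(1-c)y^2-(8+4c-13c^2)y-4(2c-1)^3$. In particular $\beta_c>0$, and $\alpha_c$ has the sign of $1-2c$. For $x^2\in[\alpha_c,\beta_c]$ put
\begin{align*}
F(x)&=x^6-3(c+1)x^4+\tfrac32(5c^2-2c+2)x^2+(2c-1)^3,\\
R_\pm(x)&=F(x)\pm3c\sqrt{3-3c}\;x\sqrt{(x^2-\alpha_c)(\beta_c-x^2)} .
\end{align*}
Cube roots of real numbers are taken real.

\begin{Theorem}\label{th:Wigner}
Let $U_n$ be a Wigner matrix as in Section~\ref{ssect:Wig}. Then $U_n/\sqrt n$ has a limiting eigenvalue distribution $\mu$. If $0<c<1$, then $\mu=f_c(t)\,dt+[1-2c]_+\delta_0$, where
\[
f_c(t)=\frac{\sqrt[3]{R_+(t/\sqrt v)}-\sqrt[3]{R_-(t/\sqrt v)}}{2\sqrt3\,\pi t}
\quad\text{if } t^2/v\in[\alpha_c,\beta_c],\ t\neq0,
\]
and $f_c(t)=0$ for the other $t\ne0$. The support of $\mu$ is
\[
\begin{cases}
[-\sqrt{v\beta_c},-\sqrt{v\alpha_c}\,]\cup\{0\}\cup[\sqrt{v\alpha_c},\sqrt{v\beta_c}\,]&(0<c<\frac12),\\
[-\sqrt{v\beta_c},\sqrt{v\beta_c}\,]&(\frac12\le c<1).
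\end{cases}
\]
If $c=0$ then $\mu=\delta_0$, and if $c=1$ then $\mu$ is the semicircle law on $[-2\sqrt v,2\sqrt v]$.
\end{Theorem}

\begin{proof}
By scaling we may take $v=1$.

\emph{Convergence.} Fix $z\in\C^+$ and apply Lemma~\ref{lem:res} to $U_n/\sqrt n$. Let $(A,B)$ be a limit point of $\bigl(\frac1n\sum_{i\le n}g_i,\ \frac1n\sum_{i\le a_n}g_i\bigr)$. Both numbers have nonnegative imaginary part and modulus at most $1/\im z$. Summing \eqref{eq:res} over $i\le a_n$ and over $i>a_n$ gives
\begin{equation}\label{eq:AB}
B(z+A)=-c,\qquad(A-B)(z+B)=c-1 .
\end{equation}
Hence $zA\to-1$ as $\im z\to\infty$ along the imaginary axis. If $c=0$ then $A=-1/z$. If $c=1$ then $A(z+A)=-1$, which characterizes the transform of the semicircle law. By Lemma~\ref{lem:res} and (F1), these two cases are settled.

Let $0<c<1$, and put $w=z+B\in\C^+$ and $u=z(z+A)$. The difference of the equations \eqref{eq:AB}, and the first of them, become
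\begin{equation}\label{eq:uw}
u=w^2+2c-1,\qquad wu=z(u-c).
\end{equation}
Thus $w$ is a root of the cubic
\[
\Pi_z(w)=w(w^2+2c-1)-z(w^2+c-1),
\]
that is, $z=w+cw/(w^2+c-1)$. For $z\in\C^+$ there is no real root, so the number of roots in $\C^+$ does not depend on $z$. For $z=iy$ with $y$ large, two roots are $\pm\sqrt{1-c}+c/(2z)+O(z^{-2})$ and lie in the lower half plane. The sum of the three roots is $z$. Hence $\Pi_z$ has exactly one root $w(z)$ in $\C^+$. The limit point $A$ is therefore unique, and $\mu$ exists, with $S_\mu(z)=u/z-z$.

\emph{Density.} Let $z\to x\in\R\setminus\{0\}$. If $\Pi_x$ has only real roots, then $\im S_\mu(z)\to0$. Otherwise $w(z)$ tends to the root of $\Pi_x$ in $\C^+$, by continuity of roots. For $z=x$, the relations \eqref{eq:uw} give a bijection, preserving reality, between the roots of $\Pi_x$ and those of
\[
u^2(u-2c+1)=x^2(u-c)^2 .
\]
By (F2), the density at $x$ is $|\im u|/(\pi|x|)$ if this equation has a nonreal root $u$, and $0$ if not. The substitution $3u=V+x^2+2c-1$ turns the equation into
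\[
V^3-3PV-2F(x)=0,\qquad P=x^4-2(c+1)x^2+(2c-1)^2,
\]
and expansion gives
\[
F(x)^2-P^3=27c^2(1-c)\,x^2(x^2-\alpha_c)(\beta_c-x^2).
\]
By Cardano's formula, there are nonreal roots exactly when $\alpha_c<x^2<\beta_c$, and they are
\[
V=e^{\pm2\pi i/3}\sqrt[3]{R_+(x)}+e^{\mp2\pi i/3}\sqrt[3]{R_-(x)} .
\]
So the density is $f_c$, and it is positive exactly at these points.

\emph{Atom.} By (F3), $\mu(\{0\})=1-2c-\lim_{y\to0+}w(iy)^2$. The roots of $\Pi_0$ are $0$ and $\pm\sqrt{1-2c}$. If $c>\frac12$, then $w(iy)$ tends to the root in $\C^+$, and there is no atom. If $c\le\frac12$, all three roots are real. Now $-\overline{w(iy)}$ is also a root of $\Pi_{iy}$ in $\C^+$, so $w(iy)$ is purely imaginary. Hence it tends to $0$, and the atom has mass $1-2c$. The description of the support follows.
\end{proof}

\section{Wishart Ensembles of Vinberg Matrices}

Let $\alpha$ and $C$ satisfy \eqref{eq:param}, and set
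\[
\kappa=\frac1{1-\alpha}\quad(\kappa=\infty\text{ if }\alpha=1),\qquad\gamma=1-C .
\]
This gives all pairs with $\gamma\le1/\kappa\le1$ and $\gamma<1$.

\subsection{The Lambert--Tsallis function and a conformal map}

Put $\exp_\kappa(w)=(1+w/\kappa)^\kappa$, $\exp_\infty(w)=e^w$, and
\[
f(w)=\frac{w}{1+\gamma w}\exp_\kappa(w).
\]
The Lambert--Tsallis function will be a continuation of the local inverse of $f$ at $0$. We shall see that the equation
\begin{equation}\label{eq:crit}
\gamma w^2+(1+1/\kappa)w+1=0
\end{equation}
has a negative root. Let $w_+$ be the largest negative root and, if $\gamma\ne0$, let $w_-$ be the other root. Put $h(w)=w^{-2}(1+w/\kappa)^{1-\kappa}$, read as $w^{-2}e^{-w}$ if $\kappa=\infty$. Define
\begin{equation}\label{eq:edges}
x_+=h(w_+),\qquad
x_-=\begin{cases}h(w_-)&\text{if }C>\max(1,\alpha),\text{ or if }\alpha=0\text{ and }C<1,\\0&\text{otherwise.}\end{cases}
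\end{equation}

Our main tool is the function
\[
L(\zeta)=\log\zeta+\int_0^1\frac{dt}{\zeta-\ell_t}\quad(\zeta\in\C^+),\qquad\ell_t=C-1+(1-\alpha)t .
\]
Note that $\ell_0=-\gamma$ and $\ell_1=C-\alpha\ge0$, and that $\im L<\pi$ on $\C^+$. Explicitly,
\begin{equation}\label{eq:L}
L(\zeta)=\log\zeta+\kappa\log(\zeta-\ell_0)-\kappa\log(\zeta-\ell_1)
\end{equation}
if $\alpha\ne1$, and $L(\zeta)=\log\zeta+1/(\zeta-\ell_0)$ if $\alpha=1$. In both cases
\begin{equation}\label{eq:Lprime}
L'(\zeta)=\frac1\zeta-\frac1{(\zeta-\ell_0)(\zeta-\ell_1)} .
\end{equation}
The automorphism $w=1/(\ell_0-\zeta)$ of $\C^+$ links $L$ with $f$:
\begin{equation}\label{eq:link}
\zeta=-\frac{1+\gamma w}{w},\qquad
1+\frac w\kappa=\frac{\zeta-\ell_1}{\zeta-\ell_0},\qquad
e^{L(\zeta)}=\frac{\zeta}{\exp_\kappa(w)}=-\frac1{f(w)} .
\end{equation}
Let $I$ be the segment with endpoints $\ell_0,\ell_1$. Put $\mathcal E=\{0,\ell_0,\ell_1\}$, $D=L(\C^+)$ and $\Sigma=\{0<\im u<\pi\}$.

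\begin{Lemma}\label{lem:conf}
{\rm(i)} The function $L$ is injective on $\C^+$.

{\rm(ii)} It extends continuously to $\R\setminus\mathcal E$. If $L(\zeta_k)$ converges to a point of $\C\setminus D$, then $(\zeta_k)$ is bounded and its limit points lie in $\R\setminus\mathcal E$.

{\rm(iii)} One has $\Sigma\subset D$, $x_-<x_+$ and $D\cap\R=(\log x_-,\log x_+)$. If $x_-=0$, then $D$ contains a half-strip $\{\re u<\log x_+,\ -\delta<\im u<\pi\}$ with $\delta>0$.
\end{Lemma}

\begin{proof}
(i) Write $\zeta=\ell_1+e^u$ with $u\in\Sigma$. By \eqref{eq:Lprime},
\[
\frac{dL}{du}=1-\frac{\ell_1}{\zeta}-\frac1{\zeta-\ell_0},
\]
which has positive imaginary part because $\ell_1\ge0$. Since $\Sigma$ is convex, every difference quotient in $u$ is an average of this derivative, and so is not zero.

(ii) The extension is clear from the explicit formulas. They also show that $|L|\to\infty$ at $\infty$ and at each point of $\mathcal E$. Indeed, the logarithms in \eqref{eq:L} cannot cancel, since $\ell_0=0$ forces $\kappa>0$ and $\ell_1=0$ forces $\kappa\ne1$. This proves (ii).

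(iii) Let $\Gamma=L(\R\setminus\mathcal E)$. By (ii), $\overline D=D\cup\Gamma$. The union is disjoint, because $L^{-1}$ is continuous on the open set $D$. Thus $\Gamma=\partial D$, and a connected set that meets $D$ and avoids $\Gamma$ lies in $D$.

For $x\in\R\setminus\mathcal E$ we have
\begin{equation}\label{eq:ImL}
\im L(x)=\pi\mathbf 1_{\{x<0\}}-\pi|\kappa|\,\mathbf 1_I(x),
\end{equation}
without the last term if $\alpha=1$. The segment $I$ contains negative numbers only if $C<1$. In that case $\kappa\ge1$, with equality only for $\alpha=0$. So $\Gamma$ lies on finitely many horizontal lines and avoids $\Sigma$. Since $L(iy)\in\Sigma$ for large $y$, we get $\Sigma\subset D$, and hence $D\cap\R=\R\setminus\Gamma$.

By \eqref{eq:ImL}, $L(x)$ is real exactly on $J_+=(\max I,\infty)$ and on
\[
J_-=\begin{cases}(0,\min I)&\text{if }C>\max(1,\alpha),\\(\ell_0,0)&\text{if }\alpha=0\text{ and }C<1,\\ \emptyset&\text{otherwise.}\end{cases}
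\]
The explicit formulas show that $L\to+\infty$ at both ends of $J_+$, and $L\to-\infty$ at both ends of $J_-$. So $L$ has a minimum on $J_+$ at some $\zeta_+$, and a maximum on $J_-$ (if nonempty) at some $\zeta_-$.

By \eqref{eq:Lprime}, these points are zeros of the quadratic $N(\zeta)=(\zeta-\ell_0)(\zeta-\ell_1)-\zeta$. As $N(\max I)\le0$, the larger zero is $\zeta_+$. In the variable $w$, the polynomial $w^2N$ is the left side of \eqref{eq:crit}, so $\zeta_\pm$ corresponds to $w_\pm$. At these points $\zeta=w^{-2}(1+w/\kappa)$, and \eqref{eq:link} gives $e^{L(\zeta_\pm)}=h(w_\pm)$. Therefore
\[
\Gamma\cap\R=(-\infty,\log x_-]\cup[\log x_+,\infty),
\]
the first half-line being absent if $x_-=0$.

If $x_->0$, then $\ell_1>0$ and $\im L(\ell_1+i\varepsilon)<0$ for small $\varepsilon>0$. The connected set $D$ then meets $\R$, so $x_-<x_+$. If $x_-=0$, the half-strip avoids $\Gamma$ for small $\delta$, and so lies in $D$.
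\end{proof}

We may now define
\[
Z(z)=L^{-1}(\log z)\quad(z\in\C^+),\qquad\mathcal S=\{-1/x;\ x_-<x<x_+\}.
\]
Lemma~\ref{lem:conf} gives the boundary behavior of $Z$ at once.
\begin{enumerate}
\item[(B1)] $Z$ continues analytically across $(x_-,x_+)$, and $\im Z>0$ on this interval.
\item[(B2)] As $z$ tends to any other point $x\in\R\setminus\{0\}$, the function $Z(z)$ stays bounded and its limit points lie in $\R\setminus\mathcal E$.
\end{enumerate}

\begin{Theorem}\label{th:LT}
The local inverse of $f$ at $0$ continues to a holomorphic bijection $W=W_{\kappa,\gamma}$ of $\C\setminus\overline{\mathcal S}$ onto a domain $\Omega$, and
\begin{equation}\label{eq:WZ}
W(-1/z)=\frac1{\ell_0-Z(z)}\qquad(z\in\C^+).
\end{equation}
For $s\in\mathcal S$ the limits $K_\pm(s)=W(s\pm i0)$ exist and are conjugate. They satisfy $f(K_\pm(s))=s$, and $K_+(\mathcal S)=\partial\Omega\cap\C^+$.
\end{Theorem}

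\begin{proof}
By (B2), $\im Z\to0$ on the real line outside $[x_-,x_+]\cup\{0\}$. The reflection principle (\citet[Theorem 11.14]{Rudin}) extends $Z$ holomorphically to the complement of this set in $\C$, and the extension omits $\mathcal E$.

Near infinity, $e^{L(\zeta)}=\zeta+1+O(1/\zeta)$ is a series with real coefficients. Its local inverse sends large $z\in\C^+$ to a solution in $\C^+$ of $L(\zeta)=\log z$. By injectivity this inverse is $Z$, so
\begin{equation}\label{eq:Zinf}
Z(z)=z-1+O(1/z)\qquad(z\to\infty).
\end{equation}
Thus \eqref{eq:WZ} defines a holomorphic function on $\C\setminus\overline{\mathcal S}$ with $W(0)=0$. By \eqref{eq:link}, $f(W(s))=s$ on $\C^+$, and hence everywhere by symmetry and continuity. The limits $K_\pm$ exist by (B1). Finally, $\Omega\cap\C^+$ corresponds in the variable $\zeta$ to $L^{-1}(\Sigma)$, whose boundary in $\C^+$ is $L^{-1}(D\cap\R)$.
\end{proof}

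\subsection{Trapezoidal Wishart matrices}

\begin{Theorem}\label{th:Wishart}
Let $\xi_n$ be trapezoidal arrays satisfying \eqref{eq:param} and \eqref{eq:trap}. Then $\xi_n\tp{\xi_n}/r$ has a limiting eigenvalue distribution $\mu$, with Stieltjes transform
\begin{equation}\label{eq:T}
T(z)=-\frac1v-\frac1{zW(-v/z)}-\frac\gamma z=\frac{\exp_\kappa\bigl(W(-v/z)\bigr)-1}{v}.
\end{equation}
One has $\mu=d(x)\,dx+[1-C]_+\delta_0$, where
\begin{equation}\label{eq:d}
d(x)=\frac1{2\pi ix}\Bigl(\frac1{K_-(-v/x)}-\frac1{K_+(-v/x)}\Bigr)>0\qquad(vx_-<x<vx_+),
\end{equation}
and $d(x)=0$ elsewhere. The density $d$ is continuous on $\R\setminus\{0\}$. With $x_\pm$ given by \eqref{eq:edges}, there are three cases.
\begin{enumerate}
\item If $C>\max(1,\alpha)$, there is no atom, $d$ is continuous on $\R$, and $\supp\mu=[vx_-,vx_+]\subset(0,\infty)$.
\item If $C=\max(1,\alpha)$, there is no atom, $\supp\mu=[0,vx_+]$, and $d(0+)=+\infty$. For $\alpha=C=1$, $\mu$ is the Dykema--Haagerup measure on $[0,ve]$.
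\item If $C<1$, there is an atom of mass $1-C$ at $0$. If moreover $\alpha>0$, then $\supp\mu=[0,vx_+]$ and $d(0+)=+\infty$.
\end{enumerate}
For $\alpha=0$ and any $C>0$, $\mu$ is the Marchenko--Pastur law, with $x_\pm=(1\pm\sqrt C)^2$.
\end{Theorem}

\begin{proof}
By scaling we may take $v=1$.

\emph{Convergence.} Fix $z\in\C^+$ and put $\omega=\sqrt z$. We may suppose that $\xi_n$ has $\lambda_1$ columns. Apply Lemma~\ref{lem:res} at the point $\omega$ to
\[
Y=\frac1{\sqrt r}\begin{pmatrix}0&\xi_n\\ \tp{\xi_n}&0\end{pmatrix}.
\]
Denote the expected diagonal entries of the resolvent by $g_1,\dots,g_r,\tilde g_1,\dots,\tilde g_{\lambda_1}$, and put
\[
A_i=\omega+\frac1r\sum_{k\le i}g_k,\qquad B_j=\omega+\frac1r\sum_{k\le j}\tilde g_k,\qquad\zeta_n=\omega A_r .
\]
These numbers are bounded, and $\im A_i,\im B_j\ge\im\omega$. Let $T_n$ be the empirical Stieltjes transform of $X=\xi_n\tp{\xi_n}/r$. The upper left block of $(Y-\omega)^{-1}$ is $\omega(X-z)^{-1}$, so
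\[
\zeta_n=z\bigl(1+\E T_n(z)\bigr).
\]
As $X$ is positive semidefinite, $\im\zeta_n\ge\im z$.

Set $\lambda_{r+1}=0$. Row $i$ has its free entries in columns $1,\dots,\lambda_i$. If $\lambda_{i+1}<j\le\lambda_i$, then column $j$ has them in rows $1,\dots,i$. For such $i,j$, equation \eqref{eq:res} says, uniformly, that
\begin{equation}\label{eq:steps}
(A_i-A_{i-1})B_{\lambda_i}=-\frac{1+o(1)}r,\qquad A_i(B_j-B_{j-1})=-\frac{1+o(1)}r .
\end{equation}
In other words, the quantity $A_iB_j+(i+j)/r$ changes by $o(1/r)$ at each unit step of the staircase path
\[
(r,0)\to(r,\lambda_r)\to(r-1,\lambda_r)\to(r-1,\lambda_{r-1})\to\dots\to(1,\lambda_1).
\]
The path has $O(r)$ steps, and the initial value is $\zeta_n+1$. By \eqref{eq:trap}, we obtain
\[
A_iB_{\lambda_i}=\zeta_n+1-\frac{i+\lambda_i}r+o(1)=\zeta_n-\ell_{i/r}+o(1).
\]
Divide the first equation of \eqref{eq:steps} by this one. Since $\im\zeta_n\ge\im z$, we get
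\[
\log A_{i-1}-\log A_i=\frac1r\cdot\frac1{\zeta_n-\ell_{i/r}}+o(1/r).
\]
Summing over $i$ gives
\[
\log\omega-\log A_r=\int_0^1\frac{dt}{\zeta_n-\ell_t}+o(1).
\]
Also $\log\zeta_n=\log\omega+\log A_r$, since $\omega$, $A_r$ and $\zeta_n$ lie in $\C^+$. Adding the two relations yields
\[
L(\zeta_n)=\log z+o(1).
\]
By Lemma~\ref{lem:conf}, $\zeta_n\to Z(z)$. By Lemma~\ref{lem:res}, almost surely,
\begin{equation}\label{eq:TZ}
T_n(z)\longrightarrow T(z):=\frac{Z(z)}z-1 .
\end{equation}
Now (F1) and \eqref{eq:Zinf} give the existence of $\mu$. Formula \eqref{eq:T} follows from \eqref{eq:link} and \eqref{eq:WZ}.

\emph{Density.} By \eqref{eq:TZ}, (B1) and (B2), $\im T$ extends continuously to $\R\setminus\{0\}$. It equals $\im Z(x)/x>0$ on $(x_-,x_+)$ and vanishes elsewhere. Since $Z(x)=\ell_0-1/K_+(-1/x)$, fact (F2) gives \eqref{eq:d} and the continuity of $d$.

\emph{Atom.} For $z<0$, the number $Z(z)$ is real and $L(Z(z))=\log|z|+i\pi$. By \eqref{eq:ImL}, it lies in $(-\infty,\min(\ell_0,0))$. On this half-line $\re L$ is continuous, and it tends to $+\infty$ at $-\infty$. Hence $Z(z)\to\min(\ell_0,0)$ as $z\to0-$. By (F3), $\mu(\{0\})=[-\ell_0]_+=[1-C]_+$.

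\emph{Blow-up at $0$.} Suppose $x_-=0$. Take $\delta$ from Lemma~\ref{lem:conf}(iii) and put $\tau=1+\delta/\pi>1$. The function
\[
H(s)=\im L^{-1}\bigl(\log x_+-i\delta+\tau\log s\bigr)
\]
is positive and harmonic on the half-disc $\{s\in\C^+;\ |s|<1\}$. Harnack's inequality in the disc $|s-i/2|<1/2$ gives $H(s)\ge H(i/2)(\im s-|s|^2)$. For $s=(x/x_+)^{1/\tau}e^{i\delta/\tau}$ we have $H(s)=\pi x\,d(x)$. Thus $d(x)\ge\varepsilon x^{1/\tau-1}$ for some $\varepsilon>0$ and all small $x>0$, and $d(0+)=+\infty$.

The three cases now follow from \eqref{eq:edges}. If $\alpha=C=1$, then $w_+=-1$ and $x_+=e$; the arrays may be taken triangular, which is the setting that defines the Dykema--Haagerup measure. If $\alpha=0$, then $Z(Z-C+1)=z(Z-C)$. Solving this quadratic gives $x_\pm=(1\pm\sqrt C)^2$ and $d(x)=\sqrt{(x-x_-)(x_+-x)}/(2\pi x)$.
\end{proof}

\begin{Remark}
\citet{NG} denote the roots of \eqref{eq:crit} by $\alpha_1\le\alpha_2$, and the only root by $\alpha_2$ when $\gamma=0$. In case (1), $(w_+,w_-)=(\alpha_1,\alpha_2)$. If $C=\alpha>1$, then $w_+=\alpha_1=-1$. If $C\le1$, then $w_+=\alpha_2$. With this dictionary, \eqref{eq:edges} gives their formulas for the support.
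\end{Remark}

\begin{Corollary}\label{cor:param}
Let $v=1$. For $w=a+ib\in\partial\Omega\cap\C^+$, put $\rho=|\exp_\kappa(w)|$ and $\theta=\kappa\arg(1+w/\kappa)$, with $\theta=b$ if $\kappa=\infty$.

{\rm(i)} One has
\[
d\Bigl(\frac{\sin\theta}{b\rho}\,(1+\gamma a-\gamma b\cot\theta)\Bigr)=\frac{\rho\sin\theta}\pi .
\]

{\rm(ii)} If $1\le\kappa\le\infty$ and $\gamma<0$, the curve $\partial\Omega\cap\C^+$ is a graph $b=b(a)$ over $(w_+,w_-)$. If $(\kappa,\gamma)=(\infty,0)$, it is the graph over $(-1,\infty)$ given by $a=-b\cot b$, $0<b<\pi$.
\end{Corollary}

\begin{proof}
Write $w=K_+(-1/x)$ and $\zeta=Z(x)$. The equation $L(\zeta)=\log x$ says that $|\zeta|=x\rho$ and $\arg\zeta=\theta$. So $d(x)=\rho\sin\theta/\pi$, and \eqref{eq:link} gives $x\rho w=-(1+\gamma w)e^{-i\theta}$. The imaginary part of this identity proves (i). For $(\kappa,\gamma)=(\infty,0)$, its real part gives $a=-b\cot b$. Then $x=b^{-1}e^{b\cot b}\sin b$ covers $(0,e)$, so $b$ covers $(0,\pi)$.

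Let $1\le\kappa\le\infty$ and $\ell_0=-\gamma>0$. As a function of $w\in\C^+$, $\im L=\varphi-\theta$, where $\varphi=\arg\zeta$ satisfies $b\cot\varphi=\ell_0(a^2+b^2)-a$. Differentiating in $b$ gives $b\,\partial_b\varphi<\frac12\sin2\varphi$. On the curve, $\varphi=\theta\in(0,\pi)$, and we claim that $b\,\partial_b\theta\ge\frac12\sin2\theta$.

This is clear for $\kappa=\infty$. Otherwise $b\,\partial_b\theta=\frac\kappa2\sin2\psi$, where
\[
\psi=\theta/\kappa=\arg(\zeta-\ell_1)-\arg(\zeta-\ell_0)<\pi-\theta .
\]
Thus $0<\psi<\pi/2$. The claim is trivial if $2\theta>\pi$, and follows from the decrease of $t^{-1}\sin t$ on $(0,\pi]$ if not.

Hence $\re(dL/dw)=\partial_b\im L<0$ on the curve, so $a$ is strictly decreasing in $x$. Finally $w\to w_\pm$ as $x\to x_\pm$, by (B2), since $\zeta_\pm$ is the only real solution of $L=\log x_\pm$.
\end{proof}

\begin{Remark}
The two main theorems describe the same family of laws. Let $v=1$ and $0<c<1$. The square of the equation $\Pi_z(w)=0$ is $e^{L(\zeta)}=z^2/(2c)$, with $\zeta=w^2/(2c)$, $\alpha=1/2$ and $C=1/(2c)$. Comparing the solutions at infinity, we find that the Wigner law has Stieltjes transform
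\[
zT\Bigl(\frac{z^2}{2c}\Bigr)+\frac{2c-1}z,
\]
where $T$ is given by \eqref{eq:T} with $\kappa=2$ and $\gamma=1-1/(2c)$.
\end{Remark}

\subsection{Applications to Vinberg matrices}

We return to the quadratic Wishart matrices $\xi_n\tp{\xi_n}$ of Section~\ref{ssect:Wis}.

\begin{Corollary}
Let $a_n=n-1$, let $m_1$ be fixed, and let $m_2=m_2(n)$ satisfy $m_2(n)/n\to m$, with $m_1+m>0$. Then the limiting eigenvalue distribution of $\xi_n\tp{\xi_n}/n$ is the law of Theorem~\ref{th:Wishart} with $\alpha=m_1$ and $C=m_1+m$. In particular, for $m=0$ and $m_1\ge2$ its support is $[0,vm_1^{m_1/(m_1-1)}]$.
\end{Corollary}

\begin{proof}
With its columns in reverse order, $\xi_n$ is trapezoidal, with $r=n$ and $\lambda_i=m_1(n-i+1)+m_2(n)$. For the last assertion, $w_+=-1$.
\end{proof}

\begin{Corollary}
Let $a_n/n\to c\in(0,1]$, and let $m_1,m_2$ be fixed with $m_1+m_2(1-c)>0$. Put $\alpha=m_1$ and $C=(m_1+m_2(1-c))/c$. Then $\xi_n\tp{\xi_n}/n$ has the limiting eigenvalue distribution $c\mu+(1-c)\delta_0$, where $\mu$ is the law of Theorem~\ref{th:Wishart} with $v$ replaced by $cv$. Its Stieltjes transform is
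\[
\frac{\exp_\kappa\bigl(W_{\kappa,\gamma}(-cv/z)\bigr)-1}v-\frac{1-c}z .
\]
\end{Corollary}

\begin{proof}
Let $\xi_n'$ be $\xi_n$ with its last $b_n$ rows replaced by zeros. These rows contain $O(n)$ free entries. So $n^{-2}\|\xi_n-\xi_n'\|_{\rm HS}^2$ has second moment $O(n^{-2})$, and tends to $0$ almost surely. By the inequality of \citet{Mirsky}, the ordered singular values satisfy
\[
\sum_i\bigl(s_i(\xi_n)-s_i(\xi_n')\bigr)^2\le\|\xi_n-\xi_n'\|_{\rm HS}^2 .
\]
We may therefore replace $\xi_n$ by $\xi_n'$. With the columns reversed, its first $a_n$ rows form a trapezoidal array with $r=a_n$ and $\lambda_i=m_1(a_n-i+1)+(m_1+m_2)b_n$. Apply Theorem~\ref{th:Wishart} and use $a_n/n\to c$.
\end{proof}

If $m_1+m_2(1-c)=0$, then $\xi_n$ has $o(n)$ columns and the limit is $\delta_0$.

\end{document}
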